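\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{applem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Dimension-free log-Sobolev inequalities and anomalous Metropolis mixing times for rough random landscapes at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For product targets roughened by fractional Brownian motion of Hurst index $H$, Vogrinc and Kendall identified $n^{-1/H}$ as the natural proposal variance for Random walk Metropolis (RWM) in dimension $n$. They asked about perturbations by a Gaussian process indexed by $\R^n$. We perturb the standard Normal potential by $\theta\sqrt n$ times a fractional Brownian field evaluated at $x/|x|$. The resulting target is not a product and is nowhere differentiable, and the perturbation has oscillation of order $n$. For every $H\in(0,1)$ and every positive $\theta$ below an absolute constant, we show that with high probability RWM mixes in total variation from any warm start in $O(n^{1/H})$ steps, and that no proposal variance improves this order. An annealed version needs no warm start and takes $O(n^{1+1/H}\log n)$ steps. The main ingredient is a dimension-free logarithmic Sobolev inequality for Gibbs measures of isotropic Gaussian fields on the sphere. It requires only H\"older continuity of the field and a high temperature condition imposed separately at each length scale.
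\end{abstract}

\section{Introduction}

How the cost of a Markov chain Monte Carlo algorithm grows with dimension is one of the basic theoretical questions about it. For Random walk Metropolis (RWM) on smooth targets there are two kinds of answer. Optimal scaling theory, beginning with \citet{RGG}, shows that the proposal variance should be of order $n^{-1}$ in dimension $n$; see \citet{YRR} for targets that are not products. Functional inequalities turn this guideline into a bound on the mixing time of the whole chain, provided that the target has good isoperimetry and the acceptance probability is uniformly positive \citep{ALPW,Power}.

Roughness changes the first answer. \citet{VK} added a path of fractional Brownian motion with Hurst index $H$ to each coordinate of a Normal potential. They showed that a non-trivial limiting acceptance rate is then obtained with variance of order $n^{-1/H}$, and that this order is optimal for expected squared jump distance. Related effects of rapid oscillation are studied by \citet{PS}. In their Section~8.2, Vogrinc and Kendall ask whether one can treat a perturbation by a Gaussian process indexed by $\R^n$.

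For such a target, jump distance leaves the main issue open. A functional inequality for a product can be checked in one dimension and tensorised. A rough field of $n$ variables has wells at every length scale and at exponentially many locations, and a chain which accepts many moves might still be confined to a small region for an exponentially long time. The usual criteria do not exclude this. The Bakry--\'Emery criterion needs a Hessian, and Holley--Stroock perturbation loses a factor exponential in $n$.

The closest earlier results concern spherical spin glasses, which are smooth isotropic Gaussian fields. \citet{GJ} used curvature to prove a dimension-free logarithmic Sobolev inequality at high temperature; see also \citet{BK} for spectral gap bounds in mixed models. \citet{HMP} and \citet{HMRW} gave sampling algorithms, and in the second paper weak Poincar\'e inequalities, for polynomial fields of fixed degree over a wider range of temperatures. These results do not apply to non-differentiable fields. Smoothing the field first does not help the curvature argument, because the temperature it requires diverges as the smoothing is removed.

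We show that at high temperature roughness creates no such bottlenecks. The Gibbs measure of an isotropic H\"older Gaussian field on the sphere satisfies a dimension-free logarithmic Sobolev inequality as soon as the field is small at each scale separately. For fractional Brownian fields one temperature works for all $H$. We deduce that, for the corresponding perturbation of a Normal target, $n^{1/H}$ is the order of the warm start mixing time of optimally scaled RWM.

The proof shows that every exponential tilt of the Gibbs measure has a nearly isotropic covariance matrix. Several of its ingredients are known. We use stochastic localisation \citep{Eldan,CE}, and we pass from covariance bounds to the logarithmic Sobolev inequality by the method of \citet{MS}, which is related to the multiscale criterion of \citet{BB}. We index tilts by their means, as in \citet{Plefka}; that fixing the mean improves concentration in the disorder is also central to \citet{Subag}. The new step is a way of making this concentration uniform over all tilts with no loss in the dimension. We embed the field in one extra dimension and realise rotations as holonomies of paths along which the velocity of the field is independent of the field.

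Section~\ref{sec:main} states the results. Section~\ref{sec:tilts} contains deterministic facts about tilts, and Section~\ref{sec:MP} the concentration argument. These are combined in Section~\ref{sec:LSI} and applied to RWM in Section~\ref{sec:RWM}. Section~\ref{sec:disc} discusses the hypotheses and some open questions.

\section{Main results of the paper}\label{sec:main}

Let $S$ be the unit sphere of $\R^n$, with uniform probability measure $\omega$. A \emph{mixture} is a series $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ with $\xi(1)<\infty$. The random environment is the centred Gaussian field on $S$ given by
\begin{equation}\label{eq:field}
W(x)=\sqrt n\sum_{p\ge1}\gamma_p\,G_p\cdot x^{\otimes p},\qquad \E[W(x)W(y)]=n\,\xi(x\cdot y),
\end{equation}
where the tensors $G_p$ have independent standard Normal entries. We impose two conditions, each for all $\rho\in(0,1]$:
\begin{align}
\xi(1)-\xi(1-\rho)&\le A\rho^\alpha, \tag{R}\label{R}\\
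\rho^2\,\xi''(1-\rho)\log(e/\rho)&\le\kappa^2. \tag{T}\label{T}
\end{align}
In the regularity condition \eqref{R}, the constants $A<\infty$ and $\alpha\in(0,1]$ are arbitrary. It gives a H\"older continuous version of $W$ and allows $\xi'(1)=\infty$. The temperature condition \eqref{T} limits the strength of the field at length scale $\sqrt\rho$. For $h\in\R^n$ define probability measures
\[
\mu_h(dx)\propto\exp\big(W(x)+h\cdot x\big)\,\omega(dx),\qquad \mu=\mu_0 .
\]

\begin{thm}[Log-Sobolev inequality for rough landscapes]\label{thm:LSI}
There is an absolute constant $\kappa>0$ with the following property. For every $A$ and $\alpha$ there are $K$ and $n_0$ such that, if $\xi$ satisfies \eqref{R} and \eqref{T} and $n\ge n_0$, then with probability at least $1-e^{-n/2}$:
\begin{enumerate}
\item[(i)] for every smooth $f$ on $S$, $\displaystyle\ \Ent_\mu(f^2)\le\frac Kn\int|\nabla f|^2\,d\mu$;
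\item[(ii)] for every $h\in\R^n$, $\displaystyle\ \|\Cov(\mu_h)\|\le\frac2n\tr\Cov(\mu_h)$.
\end{enumerate}
\end{thm}

Here $\|\cdot\|$ is the operator norm. The order $1/n$ in (i) is that of the uniform measure. On the sphere of radius $\sqrt n$ the constant is $K$, independently of the dimension.

Our main example is
\begin{equation}\label{eq:fbm}
\xi(q)=\theta^2\big(1-(1-q)^H\big),\qquad \E\big(W(x)-W(y)\big)^2=2^{1-H}\theta^2n\,|x-y|^{2H},
\end{equation}
with $H\in(0,1)$. Up to an additive constant, $W$ is a multiple of L\'evy's fractional Brownian field restricted to $S$, and is nowhere differentiable. The left side of \eqref{T} equals $\theta^2H(1-H)\rho^H\log(e/\rho)\le\theta^2$. So Theorem~\ref{thm:LSI} applies for every $H$ when $\theta\le\kappa$, with $A=\kappa^2$ and $\alpha=H$.

Write $\hat x=x/|x|$, and let $\Pi$ be the probability measure on $\R^n$ with density
\begin{equation}\label{eq:target}
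\pi(x)\propto\exp\big(-\tfrac12|x|^2+W(\hat x)\big),
\end{equation}
where $W$ is as in \eqref{eq:fbm}. Let $P_\ell$ be the RWM kernel with target $\Pi$ and proposal $N(x,\ell^2n^{-1/H}I_n)$.

\begin{thm}[Anomalous mixing time for RWM]\label{thm:RWM}
Let $H\in(0,1)$ and $0<\theta\le\kappa$.
\begin{enumerate}
\item[(i)] For each $\ell>0$ there are $K$ and $n_0$, depending only on $H$ and $\ell$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-n/3}$. For all $M\ge1$, all initial laws $\nu_0\le M\Pi$ and all $k\ge0$,
\[
\|\nu_0P_\ell^k-\Pi\|_{\rm TV}\le M\Big(\exp\Big(-\frac{k}{Kn^{1/H}}\Big)+n^{-2}\Big).
\]
\item[(ii)] Let $\nu_0\le2\Pi$ be $\Pi$ conditioned on $|x|$ being at most its median. For each $\eps>0$ there is $c=c(\eps,H,\theta)>0$ such that, for large $n$, with probability at least $1-\eps$ and simultaneously for all $\ell>0$,
\[
\|\nu_0P_\ell^k-\Pi\|_{\rm TV}\ge\tfrac14\qquad\text{whenever}\quad k\le c\,(\ell^2+\ell^{-2})\,n^{1/H}.
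\]
\end{enumerate}
\end{thm}

In (ii) the value of $\ell$ may depend on $n$ and on the environment. Thus the best warm start mixing time has order $n^{1/H}$, and only variances of order $n^{-1/H}$ attain it. A warm start can be avoided at a polynomial cost.

\begin{cor}[Sampling without a warm start]\label{cor:anneal}
Let $H\in(0,1)$ and $0<\theta\le\kappa$. Start from a standard Normal vector. For $i=1,\dots,n$, run $\lceil Kn^{1/H}\log n\rceil$ steps of RWM with variance $n^{-1/H}$ on the target \eqref{eq:target} with $W$ replaced by $(i/n)W$. For a suitable $K=K(H)$ and large $n$, with probability at least $1-ne^{-n/3}$ over the environment, the law of the output is within $K/n$ of $\Pi$ in total variation.
\end{cor}

Throughout, $a\precsim b$ means $a\le Cb$ with an absolute constant $C$, and $\precsim_j$ allows $C$ to depend on $j$. The letter $K$ denotes constants that depend on $A$ and $\alpha$ and may change from line to line. We always take $n$ sufficiently large. We write $\|\cdot\|_j$ for $L^j$ norms, $\|\cdot\|_F$ for the Frobenius norm, and $\osc U=\sup U-\inf U$.

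\section{Generalities concerning exponential tilts on the sphere}\label{sec:tilts}

In this section $U$ is a deterministic continuous function on $S$, and $\mu_h\propto e^{U+h\cdot x}\omega$. As for any exponential family with compact support spanning $\R^n$, the map from $h$ to the mean $m$ of $\mu_h$ is a diffeomorphism onto the interior of the convex hull of the support, here the open unit ball. We may therefore index the tilts by $m$. Write $\Sigma=\Sigma(m;U)$ for the covariance matrix, and
\[
z=x-m,\qquad q=|m|^2,\qquad \rho=\tr\Sigma=1-q,\qquad \lambda=\rho/n .
\]
So $\lambda$ is the average eigenvalue of $\Sigma$. Call $U$ \emph{regular} if
\begin{equation}\label{eq:regular}
\|\Sigma\|\le(1+\eps_0)\lambda\quad\text{and}\quad m^\top\Sigma m\le\rho^2/\sqrt n\qquad\text{for all }m,
\end{equation}
and \emph{strongly regular} if this holds with $\eps_0/2$ in place of $\eps_0$. The absolute constant $\eps_0\in(0,\frac12]$ is chosen in Lemma~\ref{lem:improve}. Until then we use only $\eps_0\le\frac12$.

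We recall stochastic localisation \citep{Eldan,CE}. Let $X\sim\mu_h$, let $B$ be an independent Brownian motion in $\R^n$, and set $y_t=h+tX+B_t$. Since $|X|=1$, the law of $X$ given $(y_s)_{s\le t}$ is $\mu_{y_t}$. A subscript $t$ refers to this measure. The process $y$ is Markov and solves $dy_t=m_t\,dt+d\tilde B_t$ for a Brownian motion $\tilde B$. For bounded $f$,
\begin{equation}\label{eq:SL}
f(X)=\mu_h(f)+\int_0^\infty\Cov_t(f,x)\cdot d\tilde B_t .
\end{equation}
Moreover $m_t\to X$, and
\begin{equation}\label{eq:SL2}
dm_t=\Sigma_t\,d\tilde B_t,\qquad d\rho_t=-\tr(\Sigma_t^2)\,dt-2\,\Sigma_tm_t\cdot d\tilde B_t .
\end{equation}

\begin{lem}\label{lem:moments}
Let $U$ be regular, $j\ge2$ and $n\ge n_0(j)$. For every $m$, every unit vector $v$ and every matrix $T$ with $\|T\|_F=1$,
\begin{gather}
\|v\cdot z\|_j\le\big\|\sup_t|v\cdot(m_t-m)|\big\|_j\precsim_j\sqrt\lambda,\qquad \big\||z|\big\|_j\precsim_j\sqrt\rho,\label{eq:lin}\\
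\|z^\top Tz-\tr(T\Sigma)\|_j\precsim_j\lambda,\qquad \|m\cdot z\|_j\precsim_j\rho/\sqrt n.\label{eq:quad}
\end{gather}
\end{lem}

\begin{proof}
We have $\tr\Sigma^2\ge\rho^2/n$ and $|\Sigma m|^2\le\|\Sigma\|\,m^\top\Sigma m\le\frac32\rho^3n^{-3/2}$. By \eqref{eq:SL2}, for an integer $k\ge1$ the drift of $\rho_t^k$ is at most $-k(1-3k/\sqrt n)\rho_t^{k+1}/n$. Hence
\[
J_k:=\frac1n\int_0^\infty\rho_t^{k+1}dt\qquad\text{satisfies}\qquad \E J_k\le\frac{\rho^k}{k(1-3k/\sqrt n)} .
\]
In particular $\E J_2\le\frac35\rho^2$. If $\E J_k^{i-1}\le C\rho^{k(i-1)}$ for every starting point, then the Markov property gives $\E J_k^i\le iC\,\E J_{ki}$. By induction $\|J_k\|_j\precsim_j\rho^k$ for $k=1,2$.

The martingale $v\cdot m_t$ has total quadratic variation at most $\frac94J_1/n$. The Burkholder--Davis--Gundy inequality gives the first part of \eqref{eq:lin}. Applying Minkowski's inequality to sums of squares gives the second part, and also
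\begin{equation}\label{eq:Tm}
\big\|\sup_t|T(m_t-m)|\big\|_j\precsim_j\sqrt\lambda .
\end{equation}

We may take $T$ symmetric. Let $Q$ be the supremum of $\lambda^{-2}\Var(z^\top Tz)$ over all $m$ and all $\|T\|_F\le1$. It is finite by \eqref{eq:lin}, since $|z^\top Tz|\le|z|^2$. With $z_t=x-m_t$,
\[
\Cov_t(z^\top Tz,x)=2\Sigma_tT(m_t-m)+\Cov_t(z_t^\top Tz_t,x),
\]
and the last vector has squared length at most $\|\Sigma_t\|Q\lambda_t^2\le\frac32Q\lambda_t^3$. So for $f=z^\top Tz$, the square root of the quadratic variation in \eqref{eq:SL} is at most
\begin{equation}\label{eq:QV}
3\sup_t|T(m_t-m)|\sqrt{J_1/n}+\sqrt{\tfrac32QJ_2/n^2}.
\end{equation}
Taking $L^2$ norms and using \eqref{eq:Tm} gives $\sqrt Q\le C+\sqrt{0.9\,Q}$. Therefore $Q\precsim1$. Taking $L^j$ norms in \eqref{eq:QV} now gives the first part of \eqref{eq:quad}. The second follows with $T=I/\sqrt n$, because $|x|=1$ means $2m\cdot z=\rho-|z|^2$.
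\end{proof}

The randomness of the environment will control off-diagonal entries of $\Sigma$. Define the \emph{defect}
\[
\delta(m;U)=\lambda^{-1}\sup\max\big(|e^\top\Sigma v|,\ |v^\top\Sigma w|\big),
\]
where the supremum is over orthonormal triples $e,v,w$ with $m=|m|e$. The defect at $m$ says nothing about the radial variance $e^\top\Sigma e$. The next lemma recovers this variance from the defects at other points.

\begin{lem}\label{lem:improve}
There are absolute constants $\eps_0,\delta_0,\rho_0\in(0,\frac12]$ such that the following holds for large $n$. If $U$ is regular and $\delta(m;U)\le\delta_0$ for all $m$, then $U$ is strongly regular, and
\begin{equation}\label{eq:fine}
\|\Sigma\|\le\big(1+3\delta(m;U)\big)\frac{\rho}{n-1}\qquad\text{whenever }\rho\le\rho_0 .
\end{equation}
\end{lem}

\begin{proof}
Write $m=|m|e$ and $b=e^\top\Sigma e/\lambda\in[0,1+\eps_0]$. By \eqref{eq:quad}, $qb\precsim\rho$. So there is an absolute $\rho_0\le\frac12$, not depending on $\eps_0$, such that $b\le\frac12$ when $\rho\le\rho_0$. Set $\eps_0=\rho_0/800$.

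The eigenvalues of the compression of $\Sigma$ to $e^\perp$ have average $\lambda'=(\rho-b\lambda)/(n-1)$. They differ from each other by at most $2\delta\lambda$, as one sees by taking $v,w$ to be the normalised sum and difference of two eigenvectors. Hence
\begin{equation}\label{eq:structure}
\big\|\Sigma-\lambda'(I-ee^\top)-b\lambda\,ee^\top\big\|\le3\delta\lambda .
\end{equation}
This gives \eqref{eq:fine}. For small $\delta_0$ it also gives $\|\Sigma\|\le(1+\eps_0/2)\lambda$ when $\rho\le\rho_0$.

Now start the localisation at a point $m$ with $\rho>\rho_0$. Fix a unit vector $v$ and put $c_t=(v\cdot e_t)^2$. By \eqref{eq:SL}, \eqref{eq:structure} and $n\lambda_t^2\le\tr\Sigma_t^2$,
\begin{equation}\label{eq:radial}
n\,v^\top\Sigma v=n\,\E\int_0^\infty|\Sigma_tv|^2dt\le\E\int_0^\infty\Big[1+c_t(b_t^2-1)+C(\delta_0+n^{-1})\Big]\tr\Sigma_t^2\,dt .
\end{equation}
Fix smooth functions $\chi_0,\chi_1:[0,1]\to[0,1]$ as follows: $\chi_0=1$ on $[0,\frac1{100}]$ and $\chi_0=0$ on $[\frac1{50},1]$, while $\chi_1=0$ on $[0,1-\rho_0]$ and $\chi_1=1$ on $[1-\rho_0/2,1]$. Let $\chi_2=300\eps_0-\frac34\chi_1$. We have $(v\cdot m_t)^2=q_tc_t$ and $b_t^2-1\le3\eps_0$, and $b_t^2-1\le-\frac34$ when $q_t\ge1-\rho_0$. Checking separately the ranges of $q_t$ divided by $\frac1{100}$ and $1-\rho_0$ shows that
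\begin{equation}\label{eq:cutoff}
c_t(b_t^2-1)\le3\eps_0\chi_0(q_t)+(v\cdot m_t)^2\chi_2(q_t).
\end{equation}

For a fixed smooth $\chi$, apply It\^o's formula to $\int_{q_t}^1\chi$. Since $\E\int|\Sigma_tm_t|^2dt\precsim\E J_1/n$, we get
\[
\E\int_0^\infty\chi(q_t)\tr\Sigma_t^2\,dt=\int_q^1\chi+O(1/n).
\]
Also $\int\tr\Sigma_t^2\,dt\precsim J_1$. So, after inserting \eqref{eq:cutoff} into \eqref{eq:radial}, we may by \eqref{eq:lin} replace $(v\cdot m_t)^2$ with $(v\cdot m)^2$ at a cost $O(n^{-1/2})$. Finally $\int_q^1\chi_0\le\rho/50$ and $\int_q^1\chi_2\le300\eps_0-\frac38\rho_0=0$. Thus
\[
n\,v^\top\Sigma v\le\rho\big(1+C\delta_0+\tfrac3{50}\eps_0\big)+O(n^{-1/2}).
\]
As $\rho>\rho_0$, this is at most $(1+\eps_0/2)\rho$ for small $\delta_0$ and large $n$.
\end{proof}

\begin{lem}\label{lem:start}
For large $n$, the zero function is strongly regular. If $U$ is strongly regular and $\osc(U'-U)\le1/n$, then $U'$ is regular.
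\end{lem}

\begin{proof}
Let $U=0$ and $h=re_1$ with $r\ge0$. By symmetry $\Sigma$ is diagonal, and its last $n-1$ diagonal entries are at most $\rho/(n-1)$. The coordinate $x_1$ has density proportional to $e^{rt}(1-t^2)^{(n-3)/2}$. The Brascamp--Lieb inequality gives $(n-3)\Var x_1\le\E(1-x_1^2)^2$. The right side is at most $\rho$. It is also at most $4\E(1-x_1)^2\le4(\rho^2+\Var x_1)$. So $\Var x_1\le\min\{\rho/(n-3),\,4\rho^2/(n-7)\}$, which proves the first claim.

For the second, compare the tilts of $U$ and $U'$ with the same $h$. Their density ratio lies in $[e^{-1/n},e^{1/n}]$. So does the ratio of the variances of any function, and so does $\rho'/\rho$. This gives the first inequality in \eqref{eq:regular}. By Cauchy--Schwarz, $|m'-m|\le2\sqrt\rho/n$. Together with \eqref{eq:quad}, this yields $\Var'(m'\cdot x)\precsim\Var(m\cdot x)+|m'-m|^2\rho\precsim\rho'^2/n$, which gives the second.
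\end{proof}

\section{Variations on the Maurey--Pisier argument}\label{sec:MP}

The Maurey--Pisier proof of Gaussian concentration \citep{Pisier} moves a Gaussian vector along a path whose velocity is independent of its position. We need to compare a field with its rotations, and then to chain over the rotations, in the spirit of \citet{Schechtman}. A rotation within $\R^n$ does not give an independent velocity, but a rotation into an extra dimension does.

Set $N=\lceil n^{12/\alpha}\rceil$. In this section $\xi$ is a mixture of degree at most $N$ satisfying \eqref{R} and \eqref{T}, and $W$ is the polynomial field with covariance $n\xi(x\cdot y)$ on the unit sphere of $\R^{n+1}$. Identify $\R^n$ with $e_{n+1}^\perp$. For $O\in SO(n+1)$, define the \emph{section} $W_O(x)=W(Ox)$, $x\in S$. Let
\[
\beta^2=\beta(\rho)^2=\rho^2\xi''(1-\rho/4)+\rho/n .
\]
Since $\frac12\rho^2\xi''(1-\rho)\le\xi(1)-\xi(1-\rho)$, the conditions \eqref{T} and \eqref{R} give
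\begin{equation}\label{eq:beta}
\beta\sqrt{\log(e/\rho)}\precsim\min\big(\kappa+n^{-1/2},\,K\rho^{\alpha/4}\big).
\end{equation}

\begin{lem}\label{lem:kernel}
Let $U$ be regular, and let $x,x'$ be independent samples from its tilt with mean $m$. Let $\varphi$ be orthogonal to all affine functions in $L^2$ of this tilt, with $\|\varphi\|_2\le1$. Then for every unit vector $a$,
\[
n\,\E\big[\varphi(x)\varphi(x')(a\cdot x)(a\cdot x')\,\xi'(x\cdot x')\big]\precsim\frac{\beta^2}{n}\Big(1+\frac{(a\cdot m)^2}{\rho}\Big).
\]
\end{lem}

\begin{proof}
Put $\psi=(a\cdot z)\varphi$, so that $(a\cdot x)\varphi=(a\cdot m)\varphi+\psi$ and $\E\psi=0$. The kernel $\xi'(x\cdot x')$ is positive semidefinite. By the triangle inequality for the associated seminorm, it suffices to prove
\begin{equation}\label{eq:two}
\E[\varphi(x)\varphi(x')\xi'(x\cdot x')]\precsim\frac{\beta^2}{\rho n^2},\qquad \E[\psi(x)\psi(x')\xi'(x\cdot x')]\precsim\frac{\beta^2}{n^2}.
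\end{equation}
Write $x\cdot x'=q+u$, where $u=m\cdot z+m\cdot z'+z\cdot z'$. Lemma~\ref{lem:moments}, applied conditionally on $z'$ for the last term, gives $\|u\|_j\precsim_j\rho/\sqrt n$.

Expand $\xi'(q+u)$ in powers of $u$, and let $R_k$ be the remainder after the terms of degree less than $k$. As $\xi$ has non-negative coefficients, Taylor expansion of $\xi''$ about $1-\rho/2$ shows that
\[
\xi^{(k+1)}(1-\rho/2)\precsim\beta^2\rho^{-k-1},\qquad 1\le k\le4 .
\]
This bounds the coefficient of $u^k$. It also bounds $|R_k|/|u|^k$ on the event $|u|\le\rho/2$. The complementary event has probability smaller than any fixed power of $n^{-1}$, and always $|R_k|\le AN^{k+1}|u|^k$. Since $\beta^2/\rho\ge1/n$, we conclude that
\begin{equation}\label{eq:rem}
\|R_k\|_4\precsim\beta^2\rho^{-1}n^{-k/2},\qquad k=2,4 .
\end{equation}

Any term which is affine in $z$, or in $z'$, vanishes when integrated against $\varphi(x)\varphi(x')$. So $1$ and $u$ contribute nothing, while
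\begin{align*}
\E[\varphi(x)\varphi(x')u^2]&=\|\E\varphi z^{\otimes2}\|_F^2,\\
\E[\varphi(x)\varphi(x')u^3]&=\|\E\varphi z^{\otimes3}\|_F^2+6\,\E[\varphi\,(m\cdot z)z^{\otimes2}]\cdot\E[\varphi z^{\otimes2}]+6\,|\E\varphi\,(m\cdot z)z|^2 .
\end{align*}
By orthogonality we may replace $z^{\otimes2}$ by $z^{\otimes2}-\Sigma$, and $z^{\otimes3}$ by $z\otimes(z^{\otimes2}-\Sigma)$, in these expectations. Test each against a tensor of unit norm and apply H\"older's inequality with Lemma~\ref{lem:moments}. For example, if $\sum_i\|T_i\|_F^2=1$ and $Q_i=z^\top T_iz-\tr(T_i\Sigma)$, then
\[
\E\Big[\varphi\sum_iz_iQ_i\Big]\le\big\||z|\big\|_4\,\Big\|\sum_iQ_i^2\Big\|_2^{1/2}\precsim\sqrt\rho\,\lambda .
\]
In this way we obtain
\[
\|\E\varphi z^{\otimes2}\|_F\precsim\lambda,\quad \|\E\varphi z^{\otimes3}\|_F\precsim\sqrt\rho\,\lambda,\quad \|\E\varphi\,(m\cdot z)z^{\otimes2}\|_F\precsim\frac{\rho\lambda}{\sqrt n},\quad |\E\varphi\,(m\cdot z)z|\precsim\frac{\rho\sqrt\lambda}{\sqrt n}.
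\]
Hence $|\E[\varphi(x)\varphi(x')u^k]|\precsim\rho^k/n^2$ for $k=2,3$. With \eqref{eq:rem} for $k=4$, this proves the first bound in \eqref{eq:two}.

For the second bound, the constant term vanishes and $\E[\psi(x)\psi(x')u]=|\E\varphi\,(a\cdot z)z|^2\precsim\lambda^2$. The remainder contributes at most $\|(a\cdot z)(a\cdot z')\|_4\|R_2\|_4\precsim\lambda\beta^2/(\rho n)$. Both contributions are $\precsim\beta^2/n^2$.
\end{proof}

For a unit vector $a\in\R^n$, let $\mathsf R_a(s)$ be the rotation through angle $s$ of the plane spanned by $a$ and $e_{n+1}$. Call the path $s\mapsto O\mathsf R_a(s)$, $0\le s\le L$, a \emph{roll} with direction $a$ and length $L$. Define the pseudometric
\[
d(O,O')=\max\big\{|Oe_i-O'e_i|:\ i\in\{1,2,3,n+1\}\big\}.
\]

\begin{lem}\label{lem:roll}
\begin{enumerate}
\item[(i)] Let $G$ be the rotation of a plane $E\subset\R^n$ through an angle $t\in[-\pi,\pi]$. Then $OG$ can be reached from $O$ by three rolls with directions in $E$ and total length $\precsim\sqrt{|t|}$.
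\item[(ii)] Given $O$ and $O'$, some $O''$ with $d(O'',O')=0$ can be reached from $O$ by finitely many rolls of total length $\precsim\sqrt{d(O,O')}$.
\end{enumerate}
\end{lem}

\begin{proof}
During a roll, the last column of the matrix moves along a great circle and the other columns undergo parallel transport. In the unit sphere of the three-dimensional space $O(E\oplus\R e_{n+1})$, take an equilateral geodesic triangle of area $|t|$ with a vertex at $Oe_{n+1}$. Its perimeter is $\precsim\sqrt{|t|}$. By the Gauss--Bonnet theorem, transport around it in the appropriate sense rotates $OE$ through $t$. It fixes the orthogonal complement of $OE$. This proves (i).

For (ii), match the last column by one roll of length $\precsim d(O,O')$. Then match columns $1$, $2$ and $3$ in turn by plane rotations of $\R^n$, each fixing the columns already matched. All three angles are $\precsim d(O,O')$, so (i) applies.
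\end{proof}

Fix a constant $K_0$ depending only on $A$ and $\alpha$. Let $\mathcal G$ be the event that every section $W_O$ is regular and that
\begin{equation}\label{eq:holder}
|W(x)-W(y)|\le K_0n|x-y|^{\alpha/4}\qquad\text{for all }x,y .
\end{equation}

\begin{prop}\label{prop:defect}
Outside an event of probability at most $n^Ke^{-n}$, the event $\mathcal G$ implies
\[
\delta(m;W_O)\precsim\min\big(\kappa+n^{-1/2},\,K\rho^{\alpha/4}\big)\qquad\text{for all }O\text{ and }m .
\]
\end{prop}

\begin{proof}
First fix $m=re_1$ with $0\le r<1$, and fix $(i,j)\in\{(1,2),(2,3)\}$. Put
\[
F(O)=\lambda^{-1}e_i^\top\Sigma(m;W_O)e_j .
\]
For $G\in SO(n)$ we have $\Sigma(m;W_{OG})=G^\top\Sigma(Gm;W_O)G$. This has three consequences. First, $F(O)=F(O')$ when $d(O,O')=0$. Second, $F(OG)=-F(O)$ when $G$ is the rotation of the $(e_2,e_4)$-plane through $\pi$. Third, bounding $\sup_O|F(O)|$ for both choices of $(i,j)$ bounds the defect of every section at every point of norm $r$.

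\emph{The derivative along a roll.} Suppose that a potential is perturbed in the direction $g$. To keep the mean fixed, $h$ must move in the direction $-\Sigma^{-1}\Cov(x,g)$. The derivative of the log-density is then $g$ minus its $L^2$ projection onto the affine functions. So along a roll $O_s=O\mathsf R_a(s)$,
\[
\frac{d}{ds}F(O_s)=\int\varphi\,\dot W\,d\mu^{(s)},\qquad \dot W=\frac{d}{ds}W_{O_s}.
\]
Here $\mu^{(s)}$ is the tilt of $W_{O_s}$ with mean $m$, and $\varphi$ is $z_iz_j/\lambda$ minus its projection onto the affine functions. Both depend only on $W_{O_s}$. If that section is regular, then $\|\varphi\|_2\precsim1$ by Lemma~\ref{lem:moments}.

For $x,y\in S$,
\[
O_sx\cdot O_{s'}y=x\cdot y+\big(\cos(s-s')-1\big)(a\cdot x)(a\cdot y).
\]
Differentiating the covariance of $W$ shows that $\dot W$ is \emph{independent} of $W_{O_s}$, and has covariance $n\xi'(x\cdot y)(a\cdot x)(a\cdot y)$. Let $D_s$ equal $\frac{d}{ds}F(O_s)$ if $W_{O_s}$ is regular, and $0$ otherwise. By Lemma~\ref{lem:kernel}, conditionally on $W_{O_s}$ the variable $D_s$ is centred Normal with variance $\precsim n^{-1}\beta^2(1+(a\cdot m)^2/\rho)$.

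Consider a sequence of rolls of total length $L$ along which this variance is at most $v$. By Jensen's inequality, for real $t$,
\[
\E\exp\Big(t\int_0^LD_s\,ds\Big)\le\frac1L\int_0^L\E e^{tLD_s}ds\le e^{t^2L^2v/2}.
\]
On $\mathcal G$, the integral $\int_0^LD_s\,ds$ is the change in $F$ along the path.

\emph{Chaining.} Let $Y_O=F(O)1_{\mathcal G}$, and write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. By Lemma~\ref{lem:roll}(i), the sign of $F$ can be reversed by rolls of bounded total length, all with $a\cdot m=0$. Therefore $\|Y_O\|_{\psi_2}\precsim\beta/\sqrt n$. Combining this with Lemma~\ref{lem:roll}(ii),
\[
\|Y_O-Y_{O'}\|_{\psi_2}\precsim\frac\beta{\sqrt n}\min\Big(1,\sqrt{d(O,O')/\rho}\Big).
\]
For $t\le1$, the group can be covered by $(C/t)^{4(n+1)}$ balls of $d$-radius $t$. The entropy integral for the pseudometric on the right is thus
\[
\precsim\beta\int_0^1\sqrt{\log\big(C/(\rho t^2)\big)}\,dt\precsim\beta\sqrt{\log(e/\rho)} .
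\]
By the tail form of Dudley's inequality \citep[Theorem 8.1.6]{Vershynin}, with probability at least $1-2e^{-u^2}$ the oscillation of $Y$ is at most an absolute multiple of this integral plus $u\beta/\sqrt n$. Take $u^2=n\log(e/\rho)$, and use the sub-Gaussian bound at one point. With probability at least $1-4(\rho/e)^n$,
\begin{equation}\label{eq:sup}
\sup_O|Y_O|\precsim\beta\sqrt{\log(e/\rho)} .
\end{equation}

\emph{All radii.} Consider the shell $2^{-k-1}<\rho\le2^{-k}$, where $k\ge0$. On $\mathcal G$, Lemma~\ref{lem:app}(ii) shows that $r\mapsto\Sigma(re_1;W_O)$ has Lipschitz constant at most $(n2^k)^K$ in this shell. A deterministic net of about $(n2^k)^{K+3}$ radii in the shell therefore approximates $\Sigma$ to within $\lambda\rho/n$. Apply \eqref{eq:sup} at all net points of all shells. The failure probabilities sum to at most $n^{K'}e^{-n}$, and \eqref{eq:beta} completes the proof.
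\end{proof}

\section{Log-Sobolev inequalities in a rough random environment}\label{sec:LSI}

We now prove Theorem~\ref{thm:LSI}. Choose the absolute constant $\kappa$ so small that the bound in Proposition~\ref{prop:defect} is at most $\delta_0$ for large $n$. Let $\xi$ satisfy \eqref{R} and \eqref{T}. Extend $W$ to the unit sphere of $\R^{n+1}$ with the same covariance, and let $W^N$ be the sum of the terms of \eqref{eq:field} with $p\le N$.

We use a standard consequence of the inequalities of Dudley and Borell \citep{Ledoux}. If a centred Gaussian field on this sphere has increment variances at most $s^2|x-y|^\alpha$, then with probability at least $1-e^{-n}$ its H\"older seminorm of order $\alpha/4$ is at most $Ks\sqrt n$. By \eqref{R}, the increment variances of $W$, and of any sum of a subset of its terms, are at most $Kn|x-y|^{2\alpha}$. Taking $\rho=1/N$ in \eqref{R} gives $\sum_{p>N}\gamma_p^2\le2AN^{-\alpha}$. The increment variances of $W-W^N$ are therefore at most
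\[
Kn\min(N^{-\alpha},|x-y|^{2\alpha})\le KnN^{-\alpha/2}|x-y|^\alpha .
\]
So, for a suitable $K_0$, with probability at least $1-2e^{-n}$,
\begin{equation}\label{eq:trunc}
W^N\text{ satisfies \eqref{eq:holder}},\qquad \osc(W-W^N)\le1/n .
\end{equation}

\begin{prop}\label{prop:cov}
With probability at least $1-e^{-n/2}$, the bounds \eqref{eq:trunc} hold, the restriction of $W^N$ to $S$ is strongly regular, and its tilt by any $h$ satisfies
\begin{equation}\label{eq:Lambda}
\|\Sigma\|\le\Lambda(|h|),\qquad \Lambda(r):=\frac1{n+r}+\frac{Kn^{\alpha/16}}{(n+r)^{1+\alpha/16}} .
\end{equation}
\end{prop}

\begin{proof}
We switch the field on in small steps. Let $I=\lceil2K_0n^2\rceil$ and $W^{(i)}=(i/I)W^N$ for $0\le i\le I$. The mixtures of these fields satisfy \eqref{R} and \eqref{T}. Exclude the failure of \eqref{eq:trunc}, and for each $i$ the exceptional event of Proposition~\ref{prop:defect}. The total probability excluded is at most $e^{-n/2}$.

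By Lemma~\ref{lem:start}, all sections of $W^{(0)}$ are strongly regular. Suppose this holds for $W^{(i-1)}$. Since $\osc(W^{(i)}-W^{(i-1)})\le1/n$, the same lemma shows that all sections of $W^{(i)}$ are regular. Proposition~\ref{prop:defect} then bounds their defects by $\min(\delta_0,K\rho^{\alpha/4})$. By Lemma~\ref{lem:improve}, they are strongly regular. This completes the induction.

For $i=I$, strong regularity and \eqref{eq:fine} give $\|\Sigma\|\le(1+K\rho^{\alpha/4})\rho/(n-1)$ for every $\rho$. For $|h|>n$, combine this with Lemma~\ref{lem:app}(i) to get \eqref{eq:Lambda}. For $|h|\le n$, use $\|\Sigma\|\le2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
Fix an environment as in Proposition~\ref{prop:cov}. By Lemma~\ref{lem:start}, $W$ is regular on $S$, which gives (ii). By \eqref{eq:trunc} and Holley--Stroock perturbation, it suffices to prove (i) with $W^N$ in place of $W$.

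Run the localisation from $h=0$, so that $y_t=tX+B_t$. The drift in $dy_t=m_t\,dt+d\tilde B_t$ is a smooth function of $y_t$ with bounded Jacobian $\Sigma_t$. Hence $y_T$ is a functional of $\tilde B$, and its Malliavin derivative at time $s\le T$ has operator norm at most $\exp\int_s^T\|\Sigma_t\|dt$. Extend $f$ to a smooth compactly supported function on $\R^n$. As in \citet{MS}, the logarithmic Sobolev inequality on Wiener space \citep{Gross} gives
\begin{equation}\label{eq:gross}
\Ent\big(f(y_T/T)^2\big)\le\frac2{T^2}\,\E\Big[|\nabla f(y_T/T)|^2\int_0^T\exp\Big(2\int_s^T\Lambda(|y_t|)\,dt\Big)ds\Big].
\end{equation}

The process $G_t=X\cdot B_t$ is a standard real Brownian motion independent of $X$, and $|y_t|\ge(t+G_t)_+$. Set
\[
\Xi=\exp\Big(2\int_0^\infty\big[\Lambda((t+G_t)_+)-\Lambda(t)\big]_+dt\Big),
\]
which is also independent of $X$. The function $\Lambda$ is decreasing, and $\int_s^T\Lambda\le\log\frac{n+T}{n+s}+K$. So the integral over $s$ in \eqref{eq:gross} is at most $K(n+T)^2\Xi/n$.

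We claim that $\E\Xi\le2$ for large $n$. Let $t_*$ be the supremum of the times at which $G_t<-t/2$. Since $\Lambda\le K/n$ and $|\Lambda'(r)|\le K(n+r)^{-2}$,
\[
\log\Xi\le\frac{Kt_*}{n}+K\int_0^\infty\frac{|G_t|}{(n+t)^2}\,dt .
\]
By time inversion, $t_*$ has the law of $4G_1^2$. For the second term, apply Jensen's inequality with the measure $\sqrt t\,(n+t)^{-2}dt$, whose mass is $O(n^{-1/2})$. Its exponential moments are then bounded by those of $K|G_1|/\sqrt n$. The claim follows by Cauchy--Schwarz.

Now let $T\to\infty$ in \eqref{eq:gross}. Since $y_T/T\to X$, dominated convergence gives
\[
\Ent_\mu(f^2)\le\frac Kn\,\E\big[|\nabla f(X)|^2\,\Xi\big]\le\frac{2K}n\int|\nabla f|^2d\mu .
\]
Choosing the extension of $f$ to be constant along rays near $S$ makes $\nabla f$ the spherical gradient.
\end{proof}

\section{Application to Random walk Metropolis algorithms}\label{sec:RWM}

From now on $W$ is the field \eqref{eq:fbm}. Write $\sigma^2=\ell^2n^{-1/H}$, and let $g_\sigma$ be the $N(0,\sigma^2I_n)$ density. By the H\"older estimate of Section~\ref{sec:LSI}, there is $K_1=K_1(H)$ such that $\osc W\le K_1n$ with probability at least $1-e^{-n}$. The same is true of any given truncation of $W$.

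\subsection{The upper bound}

In this subsection constants depend only on $H$ and $\ell$. Under $\Pi$, the radius $|x|$ has the $\chi_n$ distribution and is independent of $\hat x\sim\mu$. The $\chi_n$ law is $1$-strongly log-concave and has second moment $n$. Theorem~\ref{thm:LSI} implies a Poincar\'e inequality for $\mu$ with constant $K/n$. Conditioning on $\hat x$ therefore gives
\begin{equation}\label{eq:PI}
\Var_\Pi f\le\E|\nabla f|^2+\frac Kn\,\E\Big[\E\big[|x||\nabla f|\ \big|\ \hat x\big]^2\Big]\le(1+K)\,\E|\nabla f|^2 .
\end{equation}

To transfer this to RWM, we split a proposal into two halves. The same auxiliary variable underlies the proximal sampler of \citet{LST}. Put
\[
\tau^2=\sigma^2/2,\qquad \bar\pi=\pi*g_\tau,\qquad r(x,y)=\pi(x)/\bar\pi(y).
\]
For fixed $y$, write $\av{\cdot}$ for the average over $x=y+\tau\zeta$, where $\zeta$ has the standard Normal law $\gamma$. Thus $\av r=1$. By \eqref{eq:PI}, the convolution $\bar\pi$ satisfies a Poincar\'e inequality with constant $K$.

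\begin{lem}\label{lem:local}
There is $K_2\ge1$ such that, with probability at least $1-2e^{-n}$, the set $\mathcal B=\{y:\av{r^6}>K_2\}$ has $\bar\pi$-measure at most $e^{-n}$.
\end{lem}

\begin{proof}
If $\osc W\le K_1n$, then $\bar\pi$ is at most $e^{K_1n}$ times the $N(0,(1+\tau^2)I_n)$ density. Let $K'=K_1+3$. This Normal law gives mass at most $e^{-K'n}$ to the complement of some annulus $K^{-1}\le|y|/\sqrt n\le K$. By Fubini's theorem and Markov's inequality, it suffices to show that each fixed $y$ in this annulus belongs to $\mathcal B$ with probability at most $e^{-K'n}$.

Let $G(\zeta)=W(\hat x)-\av{W(\hat x)}$. Jensen's inequality gives $r\le\exp(-\tau y\cdot\zeta+n\tau^2/2+G)$. Since $n\tau^2$ and $\tau|y|$ are bounded, it is enough to bound $\av{e^{12G}}$. Put $u=u(\zeta)=|y|(\hat x-\hat y)/\tau$, so that $|u|\le2|\zeta|$. By \eqref{eq:fbm}, the increment variances of $G$ are
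\[
D(\zeta,\zeta')=c_0\,t^{2H},\qquad t=|u-u'|/\sqrt n,\qquad c_0=2^{1-H}\theta^2n\,(n\tau^2/|y|^2)^H\le K .
\]
Hence $\Var G(\zeta)\le K(1+|\zeta|^2/n)$. So $\E\av{e^{24G}}\le K$, and $\av{e^{24G}}\le2K$ with probability at least $\frac12$.

By the Gaussian isoperimetric inequality \citep{Ledoux}, outside an event of probability $e^{-K'n}$ the field $W$ is the sum of a field satisfying this last bound and a function $\phi$ of Cameron--Martin norm at most $\sqrt{2K'n}$. Regard $\phi(\hat x)$ as a function of $\zeta$. By Cauchy--Schwarz it remains to bound
\begin{equation}\label{eq:DV}
\log\av{e^{24(\phi-\av\phi)}}=\sup_\nu\big\{24(\nu-\gamma)(\phi)-\mathcal H(\nu)\big\},
\end{equation}
where $\mathcal H(\nu)$ is the relative entropy with respect to $\gamma$. By the definition of the Cameron--Martin norm, $((\nu-\gamma)(\phi))^2\le2K'n\Var(\nu(G))$. So \eqref{eq:DV} is bounded once we show that
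\begin{equation}\label{eq:MMD}
\Var(\nu(G))=-\tfrac12\iint D\,d(\nu-\gamma)\,d(\nu-\gamma)\le K\,\frac{1+\mathcal H(\nu)}n .
\end{equation}

Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $y$. For $|\zeta|\le4\sqrt n$, Taylor's theorem gives $|u-\zeta^\perp|\precsim\tau|\zeta|^2/|y|\le K$. Also $|u-\zeta^\perp|\le3|\zeta|$ for all $\zeta$. Thus
\[
|u-\zeta^\perp|\le K+6(|\zeta|-2\sqrt n)_+ .
\]
By Gaussian concentration and the entropy inequality, a $1$-Lipschitz function $f$ satisfies $\nu(f^2)\precsim1+\mathcal H(\nu)+\gamma(f)^2$, in any dimension. Apply this to linear functions, to $(|\zeta|-2\sqrt n)_+$, and to $|\zeta^\perp-\zeta'^\perp|/\sqrt2-\sqrt n$. We obtain
\[
|(\nu-\gamma)(u)|^2\le K(1+\mathcal H(\nu)),\qquad \iint n(t-\sqrt2)^2\,d\nu_1\,d\nu_2\le K(1+\mathcal H(\nu))
\]
for all $\nu_1,\nu_2\in\{\nu,\gamma\}$. Finally, uniformly in $t\ge0$,
\[
t^{2H}=2^H+H2^{H-1}(t^2-2)+O\big((t-\sqrt2)^2\big).
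\]
Against $(\nu-\gamma)^{\otimes2}$, constants integrate to zero and $t^2$ integrates to $-2|(\nu-\gamma)(u)|^2/n$. This proves \eqref{eq:MMD}.
\end{proof}

The Dirichlet form of $P_\ell$ is
\[
\mathcal E(f)=\tfrac12\iint\min(\pi(x),\pi(x'))\,g_\sigma(x-x')\,(f(x)-f(x'))^2\,dx\,dx' .
\]
It satisfies a weak Poincar\'e inequality in the sense of \citet{RW}.

\begin{lem}\label{lem:weak}
On the events of Theorem~\ref{thm:LSI} and Lemma~\ref{lem:local}, every bounded $f$ satisfies
\[
\Var_\Pi f\le Kn^{1/H}\mathcal E(f)+n^{-4}\|f\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Assume $|f|\le1$. Let $w=r/(1+r)$ and $a(y)=\av w$. Let $\nu_y$ be the probability measure $\nu_y(f)=\av{wf}/a(y)$. Since $\min(r,r')\ge ww'$ and $g_\sigma=g_\tau*g_\tau$,
\begin{equation}\label{eq:form}
\mathcal E(f)\ge\int a(y)^2\Var_{\nu_y}(f)\,\bar\pi(y)\,dy .
\end{equation}
For $y\notin\mathcal B$, Cauchy--Schwarz gives
\[
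a(y)\ge\frac1{\av{r(1+r)}}>a_0:=\frac1{2+K_2},\qquad \tau|\nabla\log\bar\pi(y)|=|\av{r\zeta}|\le\sqrt{K_2}.
\]

Define the locally Lipschitz function $F(y)=\av{wf}/\max(a(y),a_0)$, so that $|F|\le1$. For $y\notin\mathcal B$, differentiation gives
\[
\nabla F=\Cov_{\nu_y}\big(f,\ \zeta/\tau-(1-w)\nabla\log\bar\pi(y)\big).
\]
As $\nu_y((v\cdot\zeta)^2)\le1/a_0$ for unit vectors $v$, it follows that $|\nabla F|^2\le K\tau^{-2}\Var_{\nu_y}(f)$ off $\mathcal B$. Almost everywhere we also have $|\nabla F|\le2a_0^{-1}(\tau^{-1}+|\nabla\log\bar\pi|)$.

Let $X\sim\Pi$ and $Y=X+\tau Z$, with $Z$ an independent standard Normal vector. Then $\tau\nabla\log\bar\pi(Y)=-\E[Z\,|\,Y]$, whose length has fourth moment at most $3n^2$. Using \eqref{eq:form} off $\mathcal B$ and Cauchy--Schwarz on $\mathcal B$,
\[
\Var F(Y)\le K\,\E|\nabla F(Y)|^2\le K\tau^{-2}\big(\mathcal E(f)+ne^{-n/2}\big).
\]
Next, $r\le(1+\tau^{-2})w+\tau^{10}r^6$, as one sees by distinguishing $r\le\tau^{-2}$ from $r>\tau^{-2}$. Hence
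\[
\E\big(f(X)-F(Y)\big)^2=\int\av{r\,(f-F(y))^2}\,\bar\pi(y)\,dy\le K\tau^{-2}\mathcal E(f)+4K_2\tau^{10}+4e^{-n}.
\]
The lemma follows from these two bounds, since $\tau^{10}\le Kn^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RWM}(i)]
Both $\min(\pi(x),\pi(x'))$ and $g_\sigma(x-x')$ are positive semidefinite kernels, so $P_\ell$ is a positive operator on $L^2(\Pi)$. Thus $\Var_\Pi(P_\ell f)\le\Var_\Pi f-\mathcal E(f)$. The density $f_k$ of $\nu_0P_\ell^k$ with respect to $\Pi$ is $P_\ell^kf_0$, which lies between $0$ and $M$. By Lemma~\ref{lem:weak}, its variance $v_k$ obeys
\[
v_{k+1}\le v_k-\frac{v_k-M^2n^{-4}}{Kn^{1/H}} .
\]
Iterate, and use $\|\nu_0P_\ell^k-\Pi\|_{\rm TV}\le\sqrt{v_k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anneal}]
We chain warm starts, as in \citet{HMRW}. Let $\Pi_i$ be the $i$-th target, so that $\Pi_0$ is standard Normal. Outside an event of probability at most $ne^{-n/3}$, we have $\osc W\le K_1n$ and the conclusion of Lemma~\ref{lem:weak} holds for all $n$ targets. Then $\Pi_{i-1}\le e^{K_1}\Pi_i$. By the preceding proof, stage $i$ maps $\Pi_{i-1}$ to within $2e^{K_1}n^{-2}$ of $\Pi_i$. Markov kernels contract total variation, so the total error is at most the sum of these $n$ errors.
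\end{proof}

\subsection{The lower bound}

Constants now depend on $H$ and $\theta$, but not on $\ell$. The stationary acceptance rate is at most
\[
\mathcal A(\ell)=\iint\sqrt{\pi(x)\pi(x')}\,g_\sigma(x-x')\,dx\,dx'\le1 .
\]
By Plancherel's theorem, $\mathcal A$ is decreasing in $\ell$. This allows all proposal variances to be treated at once.

\begin{lem}\label{lem:affinity}
The random variable $\sup_{\ell>0}\ell^{12}\mathcal A(\ell)$ is bounded in probability as $n\to\infty$.
\end{lem}

\begin{proof}
Let $L=\lceil\log^2n\rceil$. Split $W=W_\le+W_>$ according to whether $p\le L$ or $p>L$, and let $\xi_>$ be the mixture of $W_>$. Condition on $W_\le$, assuming that $\osc W_\le\le K_1n$. Let $\pi_\le$ be the target \eqref{eq:target} built from $W_\le$. Then
\[
\pi(x)=\mathcal Z^{-1}\pi_\le(x)\exp\big(W_>(\hat x)-n\xi_>(1)/2\big),\qquad \E\mathcal Z=1,\qquad \E\mathcal Z^2=\iint e^{n\xi_>(\hat x\cdot\hat x')}\pi_\le(x)\pi_\le(x')\,dx\,dx' .
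\]
Choose a fixed $\eta>0$ so that $\{|x\cdot x'|>1-\eta\}$ has $\omega^{\otimes2}$-measure at most $e^{-(2K_1+\theta^2+1)n}$. This set contributes at most $e^{-n}$ to $\E\mathcal Z^2$. Off it, $n|\xi_>|\le n\theta^2(1-\eta)^L\to0$. So $\mathcal Z\to1$ in probability.

Let $D_>(x,x')$ be the variance of $W_>(\hat x)-W_>(\hat x')$. A Gaussian computation gives
\begin{equation}\label{eq:aff}
\E[\mathcal Z\mathcal A(\ell)]=\iint\sqrt{\pi_\le(x)\pi_\le(x')}\,g_\sigma(x-x')\,e^{-D_>(x,x')/8}\,dx\,dx' .
\end{equation}
The coefficients of \eqref{eq:fbm} satisfy $\gamma_p^2\ge cp^{-1-H}$. Keeping only odd $p>\max(L,|\hat x-\hat x'|^{-2})$ shows that
\[
D_>(x,x')\ge cn\min(|\hat x-\hat x'|^2,1/L)^H .
\]

Comparison with the standard Normal density bounds \eqref{eq:aff} by $e^{K_1n}(1+\sigma^2/4)^{-n/2}$. This is at most $(1+\sigma^2/4)^{-n/4}$ once $\sigma$ exceeds a constant $K_3$. Suppose instead that $\sigma\le K_3$. If $x\sim\pi_\le$ and $x'=x+\sigma Z$, then $|\hat x-\hat x'|\ge\sigma|Z^\perp|/|x'|$, where $Z^\perp$ is the component of $Z$ orthogonal to $x$. This exceeds $c\sigma$ outside an event of probability $e^{-cn}$. By Cauchy--Schwarz, that event contributes at most $e^{-cn/2}$ to \eqref{eq:aff}. Therefore
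\[
\E[\mathcal Z\mathcal A(\ell)]\le e^{-c\ell^{2H}}+2e^{-cn/L}\qquad\text{for }\ell\le K_3n^{1/(2H)} .
\]
Together, these bounds show that $\E[\mathcal Z\int_0^\infty12\ell^{11}\mathcal A(\ell)\,d\ell]$ is bounded in $n$. Since $\mathcal A$ is decreasing, the integral is at least $\sup_\ell\ell^{12}\mathcal A(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RWM}(ii)]
Let $(X_k)$ be the stationary chain, and put $J=\E(|X_1|-|X_0|)^2$. A proposal changes the radius by at most $2\sigma|\hat X_0\cdot Z|+\sigma^2|Z|^2/|X_0|$, which has $L^4$ norm $\precsim\sigma+\sigma^2\sqrt n$. By Cauchy--Schwarz,
\[
J\precsim(\sigma^2+n\sigma^4)\mathcal A(\ell)^{1/2}\le n^{-1/H}(\ell^2+\ell^4)\mathcal A(\ell)^{1/2}.
\]
By Lemma~\ref{lem:affinity}, with probability at least $1-\eps$ we therefore have $J\le K_\eps n^{-1/H}/(\ell^2+\ell^{-2})$ for all $\ell$.

Reversibility and the spectral theorem give $\E(|X_k|-|X_0|)^2\le kJ$. The $\chi_n$ density is at most $1$, so under $\nu_0$ the initial radius is within $\frac1{16}$ of the median with probability at most $\frac18$. By Chebyshev's inequality and $\nu_0\le2\Pi$, the radius at time $k$ exceeds the median with probability at most $\frac18+512\,kJ$. Under $\Pi$ this probability is $\frac12$. So the total variation distance is at least $\frac14$ while $4096\,kJ\le1$.
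\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The logarithm in the temperature condition}

For polynomial mixtures without a linear term, the sampling results of \citet{HMP} and \citet{HMRW} assume $\rho^2\xi''(1-\rho)<1$. Condition \eqref{T} contains an additional factor $\log(e/\rho)$. It arises because a logarithmic Sobolev inequality is sensitive to the worst region of diameter $\sqrt\rho$, and there are about $\rho^{-n/2}$ such regions.

This factor cannot be removed from Theorem~\ref{thm:LSI}. For $\xi(q)=\theta^2q^p$, condition \eqref{T} amounts to $\theta\le c/\sqrt{\log p}$. For $p\ge4$, \citet[Theorem 2.6]{BAJ} show that the spectral gap is exponentially small beyond a threshold, and this threshold is of order $1/\sqrt{\log p}$ \citep[Remark 1.2]{HMRW}.

\subsection{Further work and open questions}

\begin{enumerate}
\item[(a)] The constant $\kappa$ is small and has not been optimised. For the fractional Brownian field, at what value of $\theta$ does the dimension-free inequality fail, and how does this value depend on $H$?

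\item[(b)] The order $n^{1/H}$ is proved only from a warm start. Corollary~\ref{cor:anneal} loses a factor $n\log n$. Does RWM started from a standard Normal vector mix in $n^{1/H}$ steps, up to logarithms, without annealing?

\item[(c)] Theorem~\ref{thm:RWM} identifies the optimal order of the proposal variance, but not the best $\ell$. It therefore does not say whether the anomalous acceptance rates of \citet{VK} remain optimal for these targets.

\item[(d)] Section~\ref{sec:MP} relies on rotational invariance, and the perturbation in \eqref{eq:target} depends on $x$ only through its direction. It would be interesting to treat fields that are also rough in the radial direction, and product reference measures other than the Normal.
\end{enumerate}

\appendix
\section{Auxiliary estimates for strong tilts}

The following deterministic lemma is used in Propositions~\ref{prop:defect} and~\ref{prop:cov}. The notation is that of Section~\ref{sec:tilts}.

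\begin{applem}\label{lem:app}
Suppose that $|U(x)-U(y)|\le K_0n|x-y|^{\alpha/4}$ on $S$. Then, with $K$ depending only on $K_0$ and $\alpha$:
\begin{enumerate}
\item[(i)] for $h\ne0$, $\ \rho\le\big(1+K(n/|h|)^{\alpha/16}\big)(n-1)/|h|$;
\item[(ii)] if $U$ is also a polynomial of degree at most $N=\lceil n^{12/\alpha}\rceil$, then the derivative of $m\mapsto\Sigma(m;U)$ in any unit direction has operator norm at most $(n/\rho)^K$.
\end{enumerate}
\end{applem}

\begin{proof}
(i) Let $r=|h|$, $\Delta(x)=|x-h/r|^2$ and $\eta=K_0(n/r)^{\alpha/8}$. If $\eta>\frac1{100}$, then $r/n$ is bounded and the claim follows from $\rho\le1$. So assume $\eta\le\frac1{100}$. Since $t^{\alpha/4}\le1+t^2$, we have $|U(x)-U(h/r)|\le\eta(n+r\Delta)$. Define the convex function
\[
\Psi(t)=\log\int\exp\big(U(x)-U(h/r)-t\Delta/2\big)\,\omega(dx),
\]
and let $\Psi_0$ be the same function for $U=0$. Then
\[
-\eta n+\Psi_0(t+2\eta r)\le\Psi(t)\le\eta n+\Psi_0(t-2\eta r).
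\]
For $U=0$ and $t>0$, the tilted law of $\Delta/2$ has density proportional to $s^{(n-3)/2}e^{-ts}(2-s)_+^{(n-3)/2}$. This is a Gamma density times a decreasing function, so $-\Psi_0'(t)\le(n-1)/(2t)$. Since $h\cdot x=r-r\Delta/2$, we have $\rho\le\mu_h(\Delta)=-2\Psi'(r)$. By convexity,
\[
\rho\le\frac{2\big[\Psi((1-\sqrt\eta)r)-\Psi(r)\big]}{\sqrt\eta\,r}\le\frac1{\sqrt\eta\,r}\Big(4\eta n+(n-1)\log\frac{1+2\eta}{1-\sqrt\eta-2\eta}\Big)\le(1+C\sqrt\eta)\frac{n-1}r .
\]

(ii) Bernstein's inequality for trigonometric polynomials, applied on great circles, gives $|\nabla U|\le N\osc U\le2K_0Nn$. Part (i) gives $|h|\le Kn/\rho$. For a unit vector $v$, put $f=v\cdot z$ and $s^2=v^\top\Sigma v\le1$. On the sphere, $|\nabla f|^2=1-(v\cdot x)^2$ and the Laplacian of $f$ is $-(n-1)v\cdot x$. Integration by parts under $\mu_h$ gives
\[
\rho-s^2\le\int|\nabla f|^2d\mu_h\le s\,\big(n-1+\sup|\nabla U|+|h|\big).
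\]
Hence $s\ge\rho/(n+\sup|\nabla U|+|h|)$, and so $\|\Sigma^{-1}\|\le(n/\rho)^K$. The derivative of $\Sigma$ in the direction $v$ is $\int zz^\top(z\cdot\Sigma^{-1}v)\,d\mu_h$, whose norm is at most $8\|\Sigma^{-1}\|$.
\end{proof}

\end{document}
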